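# The price of serial dependence in online false discovery rate control with decaying memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory decay lets an online anomaly detector keep its power on an endless stream. We determine how much of that power is lost when the $p$-values are serially dependent. Let $\delta=e^{-1/N}$ be the discount factor and $\alpha$ the target error rate, and measure a rule by the highest level at which it keeps up with the Benjamini–Hochberg procedure as $N\to\infty$. For dependence of range $L\sim\ell N$, the best level under mFDR control is exactly $\alpha e^{-\ell}$. The delayed rule analysed by Rebjock et al. attains it. Control of the true FDR is exponentially cheaper: the best level has order $\alpha/(1+\ell)$. Under arbitrary dependence the best level is $\sigma_\alpha^2/\ln^2N$, where $(1+\sigma_\alpha)e^{-\sigma_\alpha}=1-\alpha$, and a one-line rule attains this order without $\alpha$-death. The impossibility bounds hold for all online rules, including randomized ones.

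## 1 Introduction

A monitoring system turns each observation of a time series into a $p$-value and must decide at once whether to raise an alarm. Classical online rules for the false discovery rate (FDR) lower their thresholds during quiet periods until they detect nothing, which is known as $\alpha$-death. Rebjock, Kurt, Januschowski and Callot [12] avoid this by controlling the decaying memory FDR of Ramdas et al. [11], in which old decisions are discounted.

The $p$-values of a time series are rarely independent, and [12] makes three concessions to dependence. Under local dependence, the reward for each discovery is delayed. The guarantee then covers only the mFDR, a ratio of expectations. Arbitrary dependence is set aside, because the usual harmonic correction brings $\alpha$-death back.

We show that the loss from the first concession is unavoidable, and that the other two concessions can be removed at a price that we determine. The table gives the best level that any rule can sustain, in the sense of Section 2.

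| Dependence | Error rate | Best level | Result |
|---|---|---|---|
| range $L\sim\ell N$ | mFDR | exactly $\alpha e^{-\ell}$ | Proposition 1 |
| range $L\sim\ell N$ | FDR | $\alpha/(1+\ell)$ up to constants | Proposition 2 |
| arbitrary | FDR | $(\sigma_\alpha^2+o(1))/\ln^2N$ | Proposition 3 |

Section 2 defines the problem and Section 3 reviews earlier work. Sections 4 and 5 treat local and arbitrary dependence, Section 6 evaluates the bounds, and Section 7 lists what remains open. Proofs are in the appendix.

## 2 Problem Formalization: Measuring the cost of dependence

**Streams and rules.** A *stream* is a fixed set $\mathcal H^0$ of null times together with a joint law of $p_1,p_2,\dots$ such that $\mathbf P(p_t\le x)\le x$ for all $t\in\mathcal H^0$ and $x\in[0,1]$. It is *$L$-dependent* if $(p_s)_{s\le t}$ is independent of $(p_s)_{s>t+L}$ for every $t$. Such streams satisfy the local dependence condition of [12], so our impossibility bounds apply under that condition too.

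A *rule* produces decisions $R_t\in\{0,1\}$ from $p_1,\dots,p_t$ and an independent random seed. It need not be monotone or use thresholds.

**Error rates.** Put
$$R_\delta(T)=\sum_{t\le T}\delta^{T-t}R_t,\qquad V_\delta(T)=\sum_{t\le T,\ t\in\mathcal H^0}\delta^{T-t}R_t,$$
$$\mathrm{FDR}_\delta(T)=\mathbf E\frac{V_\delta(T)}{R_\delta(T)\vee1},\qquad \mathrm{mFDR}_\delta(T)=\frac{\mathbf EV_\delta(T)}{\mathbf ER_\delta(T)+\eta}.$$
A rule *controls* one of these rates on a class of streams if the rate is at most $\alpha$ for every $T$ and every stream in the class.

We fix $\alpha\in(0,1)$ and $\eta>0$. Asymptotic statements concern a sequence of rules, one for each large integer $N$, with $\delta=e^{-1/N}$. Since $N\le(1-\delta)^{-1}\le N+1$, the number $N$ is the length of the memory.

**Sustained level.** Call a c.d.f. $G$ *$(\beta,u)$-rich* if
$$G(x)\ge x/\beta\qquad\text{for }0\le x\le u.$$
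For strictly concave $G$, this says that the Benjamini–Hochberg procedure [1] at level $\beta$ has limiting threshold at least $u$ on i.i.d. draws from $G$ [5]. For a rule applied to such draws, let
$$\mathrm{miss}(G,u)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbf P(R_t=0\mid p_t\le u).$$

A sequence of rules *sustains* the level $\beta=\beta_N\in(0,1)$ if, for every $\varepsilon>0$,
$$\sup\{\mathrm{miss}(G,u):\ u\ge N^{\varepsilon-1},\ G\text{ is }(\beta,u)\text{-rich}\}\longrightarrow0.$$
Such rules make almost all the discoveries of the offline procedure at level $\beta$. Anomalies may be rare, as long as one memory length contains polynomially many discoveries.

Power is thus measured on independent streams, while validity is required on dependent ones. The ratio $\alpha/\beta$ is the cost of that protection.

## 3 Background: Online FDR control under dependence

**Delayed rewards.** Zrnic et al. [17] handle local dependence by letting the threshold $\alpha_t$ ignore the last $L$ decisions. The memory decay version of LORD [8] analysed in [12, Appendix C.2] rejects when $p_t\le\alpha_t$, where
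$$\alpha_t=\alpha\eta(1-\delta)+\alpha\sum_{s<t-L}\delta^{t-s}\gamma_{t-s-L}R_s. \tag{1}$$
Here $(\gamma_k)_{k\ge1}$ is non-increasing and sums to one, and we have taken the first term constant. Without decay, Fisher [4] obtains FDR control when the local dependence is positive.

**Arbitrary dependence.** Offline, the Benjamini–Yekutieli correction [2] costs one logarithm, and Guo and Rao [6] showed that it is sharp. Online analogues for the undiscounted FDR include reshaped LOND [7, 17], e-LOND [14], and their improvements by closure and donation [13]. Their thresholds vanish if no discovery is made.

**Limitations of existing results.** Zhang et al. [15] give memory decay rules for conditionally valid evidence. Their budget $\sum_t\alpha_t/(1+\delta R_\delta(t-1))\le\alpha$ forces the thresholds to be summable. Kuang et al. [9] extend overshoot refunds to decaying memory, also under assumptions on the dependence. The memory decay procedure of [16] allows arbitrary dependence but controls a different, boundary error rate. We know of no earlier bound on the power that all rules must lose to dependence under decaying memory.

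## 4 Local dependency

**The exact price of mFDR control.** In (1), a reward has shrunk by a factor $\delta^L$ before it can be spent. No other design recovers this loss.

**Proposition 1.** *Let $L/N\to\ell\in(0,\infty)$.*

1. *If rules control $\mathrm{mFDR}_\delta$ on all $L$-dependent streams and sustain a constant level $\beta$, then $\beta\le\alpha e^{-\ell}$.*
2. *Rule (1), with $\gamma$ uniform on $\{1,\dots,\lceil N/\ln N\rceil\}$, controls $\mathrm{mFDR}_\delta$ on these streams and sustains every constant $\beta<\alpha e^{-\ell}$.*

The proof is in Appendix A.2. After a run of true anomalies ends, dependent nulls can imitate it for $j$ further blocks of length $L$ with probability about $\beta^j$. Meanwhile the true discoveries fade by $e^{-j\ell}$. Summing the resulting geometric series gives an mFDR of $\beta e^\ell$ when this is below one.

**The exponent matters.** Section 5 of [12] displays (1) with $\delta^{t-s-L}$ in place of $\delta^{t-s}$, although the proof there uses $\delta^{t-s}$. The displayed version would avoid the loss, but it is invalid even for independent $p$-values.

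Take $\alpha=0.1$, $\delta=0.99$, $\eta=1$, $L=299$, and $\gamma$ uniform on $\{1,\dots,10\}$. Let 1000 anomalies with $p_t=0$ be followed by 300 uniform nulls. Each null is tested at a threshold of at least $0.01\sum_{k=1}^{10}\delta^k>0.09466$. At $T=1300$ this gives $\mathbf EV_\delta(T)>9$, while the true discoveries weigh less than $4.91$. Hence $\mathrm{mFDR}_\delta(T)>0.6$.

**The true FDR is cheaper.** The mFDR usually serves as an easier substitute for the FDR. When the dependence outlasts the memory, it is by far the more demanding of the two.

**Proposition 2.** *Let $L/N\to\ell\in(0,\infty)$.*

1. *If rules control $\mathrm{FDR}_\delta$ on all $L$-dependent streams and sustain a constant level $\beta$, then*
$$\beta\le\min\Big\{\alpha,\ \frac{1+\alpha}{\ell}\ln\frac1{1-\alpha}\Big\}.$$
2. *For every constant $\beta<\alpha/(10(1+\ell))$, there are rules that control $\mathrm{FDR}_\delta$ on these streams and sustain $\beta$.*

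The proof is in Appendix A.3. For $\alpha\le1/2$ the first bound is at most $4\alpha/(1+\ell)$, so the two parts match up to an absolute constant. No positivity of the dependence is assumed.

The two error rates separate because a rare, long imitation can dominate both expectations in the mFDR. It contributes at most its own probability to the FDR.

## 5 Arbitrary dependency

**A squared logarithm.** Let $\Phi(\sigma)=1-(1+\sigma)e^{-\sigma}$, and define $\sigma_\alpha>0$ by $\Phi(\sigma_\alpha)=\alpha$.

**Proposition 3.** *Let $s>0$ be constant.*

1. *If rules control $\mathrm{FDR}_\delta$ on all streams and sustain $s^2/\ln^2N$, then $s\le\sigma_\alpha$.*
2. *If $s<\sigma_\alpha$, there are rules that control $\mathrm{FDR}_\delta$ on all streams and sustain $s^2/\ln^2N$.*

The proof is in Appendix A.4. Part 1 uses rich laws with an atom at 1. If power is required only for mixtures of uniform nulls with alternatives uniform on $[0,u]$, the same proof gives $s\le\sigma_\alpha/\sqrt{1-\alpha}$.

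One logarithm pays for the unknown scale of the small $p$-values, as it does offline. The other comes from forgetting. When a run of discoveries of weight $n$ ends, $V_\delta$ and $R_\delta$ decay together, so their ratio stays frozen for $N\ln n$ steps. Errors made just before any of about $\ln n$ distinguishable ending times are therefore still counted at time $T$. The pairs of scale and ending time fill a triangle of area $\frac12\ln^2N$.

**A rule without $\alpha$-death.** A memory decay version of LOND attains the optimal order. Let $Q(y)=1+\ln y+\frac12\ln^2y$, and reject when $p_t\le\alpha_t$, where
$$\alpha_t=b\,(1-\delta)\big(1+\delta R_\delta(t-1)\big),\qquad b=\frac{\alpha}{Q(1/(1-\delta))}. \tag{2}$$

**Proposition 4.** *For every $\delta\in(0,1)$, rule (2) controls $\mathrm{FDR}_\delta$ on all streams, and its thresholds never fall below $b(1-\delta)$. It sustains $cb$ for every constant $c\in(0,1)$.*

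The proof is in Appendix A.5. We have $b\sim2\alpha/\ln^2N$ as $N\to\infty$, and $\sigma_\alpha^2\sim2\alpha$ as $\alpha\to0$. The constant of (2) is therefore also optimal in the limit of small $\alpha$.

## 6 Numerical illustration

The table evaluates the limits in Propositions 1 and 2 at $\alpha=0.1$.

| $\ell$ | Best level, mFDR | Level attained, FDR | Upper bound, FDR |
|---|---|---|---|
| 0.25 | 0.078 | 0.008 | 0.1 |
| 3 | 0.0050 | 0.0025 | 0.039 |
| 15 | $3.1\cdot10^{-8}$ | 0.00062 | 0.0078 |

Under arbitrary dependence the optimal constant is $\sigma_{0.1}^2\approx0.283$, against $0.2$ for rule (2). At $\delta=0.99$, rule (2) has $b\approx0.0062$ and a minimal threshold of about $6.2\cdot10^{-5}$. Its coefficient $b$ exceeds $\alpha\delta^L$ once $L\ge278$, which is about one day of five-minute observations.

## 7 Conclusion, Limitations, and Future Work

With a flat spending sequence, the delayed rule of [12] is asymptotically optimal for the error rate it controls. Its exponential loss comes from the choice of the mFDR. For the FDR the loss is linear in the range of dependence, and a squared logarithm protects against all dependence.

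Our power statements concern long memories and long-run averages, and the impossibility proofs use null $p$-values that may be conservative. The rules built for Propositions 2 and 3 establish tightness, but they learn over very long periods. Rules (1) and (2) are the ones suited to practice. The exact constant in Proposition 2 is open. We also do not know whether its second part holds under the weaker, one-sided dependence condition of [12].

## References

[1] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *JRSS B*, 1995.

[2] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 2001.

[3] G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electron. J. Stat.*, 2008.

[4] A. Fisher. Online false discovery rate control for LORD++ and SAFFRON under positive, local dependence. *Biometrical Journal*, 2024.

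[5] C. Genovese and L. Wasserman. Operating characteristics and extensions of the false discovery rate procedure. *JRSS B*, 2002.

[6] W. Guo and M. B. Rao. On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference*, 2008.

[7] A. Javanmard and A. Montanari. On online control of false discovery rate. arXiv:1502.06197, 2015.

[8] A. Javanmard and A. Montanari. Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.*, 2018.

[9] Q. Kuang, B. Gang and Y. Xia. SCORE: a unified framework for overshoot refund in online FDR control. arXiv:2601.20386, 2026.

[10] D. T. Nguyen and W. Fithian. Controlling the false discovery rate under a non-parametric graphical dependence model. Preprint, 2025.

[11] A. Ramdas, F. Yang, M. J. Wainwright and M. I. Jordan. Online control of the false discovery rate with decaying memory. *NeurIPS*, 2017.

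[12] Q. Rebjock, B. Kurt, T. Januschowski and L. Callot. Online false discovery rate control for anomaly detection in time series. *NeurIPS*, 2021. arXiv:2112.03196.

[13] Z. Xu, L. Fischer and A. Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792, 2026.

[14] Z. Xu and A. Ramdas. Online multiple testing with e-values. *AISTATS*, 2024.

[15] Y. Zhang, Z. Wei, H. Ren and C. Zou. e-GAI: e-value-based generalized $\alpha$-investing for online false discovery rate control. *ICML*, 2025.

[16] Y. Zhang, W. Zhang, C. Zou and H. Ren. Online generalized boundary false discovery rate control under arbitrary dependence. arXiv:2612.28908, 2026.

[17] T. Zrnic, A. Ramdas and M. I. Jordan. Asynchronous online testing of multiple hypotheses. *JMLR*, 2021.

## A Omitted proofs

### A.1 Lemmas

Lemmas 1 and 2 give the impossibility bounds. Lemmas 3 to 5 serve the constructions.

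**Scenarios.** Let $N$ be large and $\theta=1/\ln N$. For $u\le\beta\theta$ we use two $(\beta,u)$-rich *benchmark laws*, both with density $1/\beta$ on $[0,u]$. The law $G_u$ spreads its remaining mass uniformly on $(u,1]$, so it is a mixture of the uniform laws on $[0,1]$ and $[0,u]$. The law $G_u^\bullet$ puts its remaining mass at 1. We call the point mass at 1 *silence*.

A *scenario* with horizon $T$ uses one of the two benchmark types. A hidden random variable $\omega$ determines:

- a threshold $u\in[N^{\varepsilon-1},\beta\theta]$, for some fixed $\varepsilon>0$, and a time $\tau=T-d$ with $d\ge0$;
- laws $P_t$, equal to the benchmark law for $t\le\tau$, and to that law or silence for $\tau<t\le T$;
- functions $v_t:[0,1]\to[0,1]$, equal to 1 on $(\theta,1]$.

For each $N$, the integer $d$ is bounded and the law of $(u,d)$ does not depend on $T$. Given $\omega$, the $p_t$ are independent with laws $P_t$. Writing $g_t$ for the density of $P_t$ on $[0,\theta]$, we require
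$$\mathbf E[v_t(x)g_t(x)]\le1\qquad(0<x\le\theta,\ t\le T). \tag{3}$$
The value $v_t(p_t)$ will be essentially the probability that $t$ is null. Accordingly, put $\widetilde V=\sum_{t\le T}\delta^{T-t}R_tv_t(p_t)$.

**Lemma 1.** *In any scenario, control of $\mathrm{FDR}_\delta$ or of $\mathrm{mFDR}_\delta$ on all streams implies, respectively,*
$$(1-2\theta)\,\mathbf E\frac{\widetilde V}{R_\delta(T)\vee1}\le\alpha,\qquad (1-2\theta)\,\mathbf E\widetilde V\le\alpha\big(\mathbf ER_\delta(T)+\eta\big). \tag{4}$$
*Control on $L$-dependent streams suffices if $\{1,\dots,T\}$ splits into intervals of length at most $L$ across which the families $(P_t,v_t)$ are independent.*

*Proof.* Given $\omega$ and the $p$-values, declare each $t$ null independently. Use probability $(1-2\theta)v_t(p_t)$ if $p_t\le\theta$, and otherwise use
$$c_t=(1-2\theta)\,\frac{1-\int_0^\theta v_tg_t}{1-\int_0^\theta g_t}.$$
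Since $\int_0^\theta g_t\le2\theta$, we have $1-2\theta\le c_t\le1$.

Given $\omega$ alone, the times are null independently with probability $1-2\theta$. The null set is therefore independent of $\omega$. Conditionally on the null set, $\omega$ keeps its law, and the $p_t$ remain independent given $\omega$.

Under this conditioning, a null $p_t$ has density $\mathbf E[v_tg_t]\le1$ on $[0,\theta]$. Its remaining mass is a mixture of the uniform law on $(\theta,1]$ and an atom at 1. Thus it is super-uniform. Setting $p_t=1$ after $T$, we obtain a stream for each value of the null set, and this stream is $L$-dependent under the extra assumption.

Apply the guarantee to each of these streams and average. Given $\omega$, the $p$-values and the seed, time $t$ is null with probability at least $(1-2\theta)v_t(p_t)$. This gives (4). ∎

Let $n=Nu/\beta$, and define
$$D=\frac1n\sum_{t\le\tau}\delta^{\tau-t}\mathbf 1\{p_t\le u\}(1-R_t),\qquad \varphi=\frac1N\sum_{t\le\tau}\delta^{\tau-t}\,\frac1u\int_0^uv_t .$$

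**Lemma 2.** *Suppose that the rules sustain $\beta$.*

1. *Horizons $T=T_N$ can be chosen so that $\tau\ge N^2$ and $\mathbf ED\to0$.*
2. *Suppose also that all times after $\tau$ are silent, that $n\delta^d\to\infty$ uniformly in $\omega$, and that $v_t\ge\zeta$ on $(u,1]$ for a constant $\zeta>0$. At these horizons, the first inequality in (4) implies $\limsup_N\mathbf E[\zeta\wedge\varphi]\le\alpha$.*

*Proof.* Given $\omega$, the rule sees an i.i.d. benchmark sequence up to time $\tau$. Hence
$$\mathbf E[D\mid\omega]=\frac1N\sum_{t\le T-d}\delta^{T-d-t}\,\mathbf P(R_t=0\mid p_t\le u),$$
with the probabilities computed on that sequence. This quantity is at most 2, and its Cesàro averages in $T$ have upper limit at most twice the miss rate. By the reverse Fatou lemma, the Cesàro averages of $\mathbf ED$ have upper limit $o(1)$ as $N\to\infty$. This proves part 1.

For part 2, let $C=n^{-1}\sum_{t\le\tau}\delta^{\tau-t}\mathbf 1\{p_t\le u\}$, and let $F$ be the same sum with an extra factor $v_t(p_t)$. Given $\omega$, their means are $1+o(1)$ and $\varphi$, and their variances are at most $2/n$. Let $B$ be the contribution to $R_\delta(T)$ of rejections with $p_t>u$, divided by $n\delta^d$. Then
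$$\frac{\widetilde V}{R_\delta(T)\vee1}\ \ge\ \frac{F-D+\zeta B}{C+(n\delta^d)^{-1}+B}\ \ge\ \zeta\wedge\frac{F-D}{C+(n\delta^d)^{-1}}.$$
The right side differs from $\zeta\wedge\varphi$ by a term tending to zero in probability. The left side lies in $[0,1]$, so the claim follows by taking expectations. ∎

**Lemma 3.** *Let the $p_t$ be i.i.d. with a $(\beta,u)$-rich law $G$. Let $R_t=\mathbf 1\{p_t\le\alpha_t\}$, where $\alpha_t\ge0$ depends on earlier $p$-values. Fix $\xi>0$ and put $Y_t=\alpha_t\wedge(1+\xi)u$. Then*
$$\mathbf E[e^{-\xi R_t}\mid p_1,\dots,p_{t-1}]\le\exp\Big(-\frac{\xi Y_t}{(1+\xi)^2\beta}\Big). \tag{5}$$
*Suppose also that, for some $\kappa,f>0$, some integer $W$ and all large $t$,*
$$\mathbf Ee^{-\kappa\alpha_t}\le e^{-\kappa f}\max_{t-W\le s<t}\mathbf Ee^{-\kappa Y_s}. \tag{6}$$
*Then $\mathrm{miss}(G,u)\le e^{-\xi\kappa u}/(1-e^{-\kappa f})$.*

*Proof.* Richness gives $G(\alpha_t)\ge Y_t/((1+\xi)\beta)$. Together with $1-e^{-\xi}\ge\xi/(1+\xi)$, this proves (5).

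By (6), the number $z=\limsup_t\mathbf Ee^{-\kappa Y_t}$ satisfies $z\le e^{-\kappa f}z+e^{-\kappa(1+\xi)u}$. Since $p_t$ is independent of $\alpha_t$, Markov's inequality gives $\mathrm{miss}(G,u)\le\limsup_t\mathbf P(Y_t<u)\le e^{\kappa u}z$. ∎

The next lemma is a discounted form of the calculation behind harmonic corrections [2, 3].

**Lemma 4.** *For every stream and all $a>0$, $y\ge1$,*
$$\sum_{t\le T,\ t\in\mathcal H^0}\mathbf E\Big[\mathbf 1\{p_t\le ay\}\Big(\delta^{T-t}\wedge\frac a{p_t}\Big)\Big]\le\frac{a\,Q(y)}{1-\delta}.$$

*Proof.* Each integrand is non-increasing in $p_t$. By super-uniformity, the sum is at most $a\int_0^yH(r)\,dr/r$, where $H(r)=\sum_{k\ge0}(r\delta^k\wedge1)$.

For $r\le1$ we have $H(r)=r/(1-\delta)$. For almost every $r>1$,
$$H'(r)=\sum_{k:\,r\delta^k<1}\delta^k\le\frac1{(1-\delta)r},$$
so $H(r)\le(1+\ln r)/(1-\delta)$. Integrating gives the bound. ∎

The last lemma lets us design rules as if $u$ were known.

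**Lemma 5.** *Consider either all streams, or all $L$-dependent streams with $L\le N^2$. Let $b=b_N\in(0,1)$ and let $\alpha'<\alpha$ be constant. Suppose that rules $A_u$, $u\in(0,1]$, have the following properties, with uniform error terms.*

- *(a) $\mathrm{FDR}_\delta(T)\le\alpha'+o(1)$ for $T\ge2N^2$. For the class of all streams, this also holds when $u$ is random and depends arbitrarily on the stream.*
- *(b) Fix any $\varepsilon>0$. If $u\ge N^{\varepsilon-1}$ and the $p_t$ are i.i.d. and $(b,u)$-rich, then with probability $1-o(1/N)$ the rule $A_u$ rejects every $p_t\le u$ with $t\le N^3$.*

*Then, for each constant $c\in(0,1)$, there are rules that control $\mathrm{FDR}_\delta$ on the class and sustain $cb$.*

*Proof.* Start consecutive epochs of length $N^3$ at a time drawn uniformly from $\{1,\dots,N^3\}$. Reject nothing before the first epoch or in the first $2N^2$ steps of any epoch.

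Let $\widehat G$ be the empirical c.d.f. of the first $N^2$ values of the current epoch. Let $\hat u$ be the largest $i/N\le1$, $i\ge1$, such that
$$\widehat G(j/N)\ge\frac{j}{\sqrt c\,bN}\qquad\text{for all }1\le j\le i.$$
If there is none, put $\hat u=1/N$. After the first $2N^2$ steps, run a fresh copy of $A_{\hat u}$ until the epoch ends.

*Validity.* A fixed $T$ lies in the first $4N^2$ steps of an epoch with probability at most $4/N$. Otherwise either no epoch has started or (a) applies. In the $L$-dependent case it applies because $\hat u$ is independent of the values given to $A_{\hat u}$. Earlier epochs add at most $2N\delta^{N^2}$ to $V_\delta(T)$ and can only enlarge the denominator. Thus $\mathrm{FDR}_\delta(T)\le\alpha'+o(1)\le\alpha$ for all $T$ once $N$ is large.

*Power.* Let $G$ be $(cb,u)$-rich with $u\ge N^{\varepsilon-1}$. Since $G(1/N)\ge1/N$, Chernoff's bound gives $|\widehat G/G-1|\le N^{-1/4}$ at all grid points, except with probability $2Ne^{-\sqrt N/3}$.

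On this event $\hat u\ge u$ for large $N$. Moreover, for $u<x\le\hat u$,
$$G(x)\ge G(\lfloor Nx\rfloor/N)\ge(1-o(1))\frac{x}{\sqrt c\,b}\ge\frac xb.$$
So $G$ is $(b,\hat u)$-rich, and (b) gives $\mathrm{miss}(G,u)\le2/N+o(1/N)/G(u)=o(1)$. ∎

### A.2 Proof of Proposition 1

**Part 1.** Use the benchmark $G_u$ with $u=N^{-1/2}$, and let $v_t=1$ above $u$. Fix an integer $K$. For $t\le T-KL$, take $P_t=G_u$ and $v_t=\beta$ on $[0,u]$.

Split the remaining times into $K$ blocks of length $L$. Each block is independently *active* with probability $\beta$, meaning that $P_t=G_u$ and $v_t\equiv1$ throughout it. Otherwise it is silent. Condition (3) and the independence condition of Lemma 1 both hold.

Let $\tau$ be the last time before the first silent block, or $T$ if there is none. Choose $T$ by Lemma 2, and put $y=\beta e^\ell$. Block $j$ ends by time $\tau$ with probability $\beta^j$, so
$$\frac{\mathbf E\widetilde V}{n}\ge e^{-K\ell}\Big(\beta+(1-e^{-\ell})\sum_{j=1}^Ky^j\Big)-\mathbf ED-o(1).$$
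Only times $t\le T-KL$ with $p_t\le u$ contribute to $R_\delta(T)-\widetilde V$, so
$$\frac{\mathbf E[R_\delta(T)-\widetilde V]}{n}\le(1-\beta)e^{-K\ell}+o(1).$$
By (4), $(1-2\theta-\alpha)\mathbf E\widetilde V\le\alpha\big(\mathbf E[R_\delta(T)-\widetilde V]+\eta\big)$. Letting $N\to\infty$ gives
$$(1-\alpha)\Big(\beta+(1-e^{-\ell})\sum_{j=1}^Ky^j\Big)\le\alpha(1-\beta).$$
This holds for every $K$, so $y<1$. As $K\to\infty$, the bracket tends to $\beta+(y-\beta)/(1-y)=(1-\beta)y/(1-y)$. Hence $y/(1-y)\le\alpha/(1-\alpha)$, that is, $y\le\alpha$.

**Part 2.** Validity is due to [12], and we recall the argument. For null $t$, the threshold $\alpha_t$ is independent of $p_t$, so $\mathbf ER_t\le\mathbf E\alpha_t$. Summing (1) gives $\sum_{t\le T}\delta^{T-t}\alpha_t\le\alpha(\eta+R_\delta(T))$. Together these bound the mFDR.

For power, let $m=\lceil N/\ln N\rceil$. Choose a constant $\xi>0$ with $(1+\xi)^2\beta\le\alpha\delta^{L+m}$ for large $N$. Put $f=\alpha\eta(1-\delta)$ and $\kappa=\xi m/(\alpha\delta^{L+m})$. With $I=\{t-L-m,\dots,t-L-1\}$, rule (1) gives
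$$\kappa\alpha_t\ge\kappa f+\xi\sum_{s\in I}R_s.$$
For large $N$ we have $m\le L$, so the thresholds in $I$ are determined before $I$ begins. The $R_s$, $s\in I$, are then conditionally independent. By (5) and convexity,
$$\mathbf Ee^{-\kappa\alpha_t}\le e^{-\kappa f}\,\mathbf E\exp\Big(-\frac\kappa m\sum_{s\in I}Y_s\Big)\le e^{-\kappa f}\max_{s\in I}\mathbf Ee^{-\kappa Y_s}.$$
Here $\kappa f$ has order $1/\ln N$, and $\kappa u$ has order at least $N^\varepsilon/\ln N$. Lemma 3 shows that the miss rate tends to zero uniformly. ∎

### A.3 Proof of Proposition 2

**Part 1.** Again use $G_u$ with $u=N^{-1/2}$, and $v_t=1$ above $u$. The scenario with $d=0$ and $v_t=\beta$ on $[0,u]$ has $\varphi\to\beta$. Lemmas 1 and 2, with $\zeta=1$, give $\beta\le\alpha$.

Next let $r=\lfloor\beta L/(1+\beta)\rfloor$ and draw $d$ uniformly from $\{0,\dots,L-r\}$. Make all times after $\tau$ silent, and set $v_t=\mathbf 1\{\tau-r<t\le\tau\}$ on $[0,u]$. Condition (3) holds because $r/(L-r+1)\le\beta$. Only the last $L$ pairs $(P_t,v_t)$ are random, so Lemma 1 applies. Lemma 2 gives
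$$\lim_N\varphi=1-e^{-\beta\ell/(1+\beta)}\le\alpha.$$
Combining this with $\beta\le\alpha$ proves part 1.

**Part 2.** Let $b_0=\alpha/(10(1+\ell))$. We verify the hypotheses of Lemma 5 for any constant $b<b_0$.

*The rule $A_u$.* Put $m=\lceil N/\ln N\rceil$, $h=m/N$ and $k=\lceil L/m\rceil$. Then $h\to0$, $k\to\infty$ and $kh\to\ell$. Block $j$ consists of the times in $((j-1)m,jm]$. Let $I_j=1$ if it contains at least $mu/b_0$ values $p_t\le u$, and $I_j=0$ otherwise. Define
$$\lambda_j=\Big(1-\frac1{2k}\Big)^{\sum_{i<j}(1-I_i)},\qquad S_j=h\sum_{i<j}\lambda_iI_i,\qquad q_j=\lambda_je^{S_j-(j-1)h}\le1.$$
In block $j$, reject each $p_t\le u$ with probability $q_j$, using independent coins.

Consider a $(b,u)$-rich sequence with $u\ge N^{\varepsilon-1}$. By Chernoff's bound, all the $I_j$ up to time $N^3$ equal 1 with probability $1-o(1/N)$. Then every $q_j$ equals 1, which proves (b).

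*Averaging over the coins.* Fix $T\ge2N^2$, lying in block $J$, and condition on the $p$-values. The $R_t$ are now independent. Write $w_t=\delta^{T-t}$, $R=R_\delta(T)$ and $\mu=\mathbf ER$. The variable $R^{(t)}=R-w_tR_t$ is independent of $R_t$, and $w_t+R^{(t)}\le1+R$. Hence
$$\mu\,\mathbf E\frac1{1+R}\le\sum_t\mathbf E\frac{w_tR_t}{w_t+R^{(t)}}=\mathbf P(R>0)\le1.$$
It follows that $\mathbf E[1/(R\vee1)]\le1\wedge(2/\mu)$. Since also $w_t+R^{(t)}\ge R$,
$$\mathbf E\frac{w_tR_t}{R\vee1}\le w_t\,\mathbf E[R_t]\,\Big(1\wedge\frac2\mu\Big). \tag{7}$$

For $t$ in block $j$, the product $w_tq_j$ lies between $\delta^T\lambda_je^{S_j}$ and $e^h$ times that number. Also $e^{S_{j+1}}-e^{S_j}\le h\lambda_jI_je^{S_j+h}$. Therefore
$$\mu\ge\frac{mu}{b_0}\,\delta^T\sum_{j<J}\lambda_jI_je^{S_j}\ge\frac{Nu}{b_0}\,\delta^Te^{-h}\big(e^{S_J}-1\big).$$
As $N\delta^T/b_0=o(1)$, this gives
$$\Big(1\wedge\frac2\mu\Big)\frac{Nu}{b_0}\,\delta^Te^{S_J}\le2+o(1).$$
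The right side of (7) is thus at most
$$(2+o(1))\,\frac{b_0}{Nu}\,\mathbf 1\{p_t\le u\}\,\lambda_je^{S_j-S_J}.$$

*Removing the dependence.* We leave out a neighbourhood of $t$, in the spirit of the leave-one-out argument of [8, 11] and of [10]. Let $Z_j$ be the maximum of $\lambda_je^{S_j-S_J}$ over all ways of resetting the indicators $I_i$ with $|i-j|\le k$.

For $t$ in block $j$, the variable $Z_j$ is a function of $(p_s)_{|s-t|>L}$. In an $L$-dependent stream this family is independent of $p_t$. Summing over null times gives
$$\mathrm{FDR}_\delta(T)\le(2+o(1))\,b_0\,\mathbf E\Big[h\sum_{j\le J}Z_j\Big]. \tag{8}$$

*A pathwise bound.* Resetting these indicators multiplies $\lambda_j$ by at most $c_1=(1-\frac1{2k})^{-k}\to\sqrt e$. It multiplies every $\lambda_i$ by at least $c_2=(1-\frac1{2k})^{2k+1}\to1/e$.

Let $W_j=h\sum_{i=j}^J\lambda_i$. A geometric sum gives $\sum_i\lambda_i(1-I_i)\le2k$. Since every $\lambda_i\le1$,
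$$h\sum_{j+k<i<J}\lambda_iI_i\ge W_j-(3k+2)h.$$
Hence $Z_j\le c_1\lambda_j\chi(W_j)$, where $\chi(x)=\exp\big(-c_2(x-(3k+2)h)_+\big)$. The function $\chi$ is non-increasing and $W_j-W_{j+1}=h\lambda_j$, so
$$h\sum_{j\le J}Z_j\le c_1\int_0^\infty\chi=c_1\Big((3k+2)h+\frac1{c_2}\Big)\longrightarrow\sqrt e\,(3\ell+e).$$
Since $2\sqrt e\,(3\ell+e)\le9.9(1+\ell)$, inequality (8) proves (a) with $\alpha'=0.99\alpha$. ∎

### A.4 Proof of Proposition 3

Write $\Lambda=\ln N$.

**Part 1.** Let $\beta=s^2/\Lambda^2$ and fix $\varepsilon\in(0,1/2)$. As in sharpness examples for the harmonic correction [6], we hide a random scale. We also hide a random ending time.

Draw $\omega=(y,z)$ uniformly from the triangle
$$\{z\ge0,\quad \varepsilon\Lambda+z\le y\le(1-\varepsilon)\Lambda\},$$
whose area is $(1-2\varepsilon)^2\Lambda^2/2$. Put $u=\beta e^y/N$ and $d=\lceil Nz\rceil$. For large $N$ we have $N^{\varepsilon/2-1}\le u\le\beta\theta$ and $n\delta^d\ge\delta N^\varepsilon$.

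Use $G_u^\bullet$ up to time $\tau$ and silence afterwards. Let $\sigma=(1-2\varepsilon)s$. For $t\le\tau$ and $0<x\le u$, set
$$v_t(x)=\mathbf 1\Big\{\ln\frac ux+\Big(\frac{T-t}N-z\Big)\le\sigma\Big\},$$
and set $v_t(x)=1$ elsewhere.

Fix $t$ and $x\in(0,\theta]$. If $v_t(x)g_t(x)\ne0$, then $y-\ln(Nx/\beta)$ and $(T-t)/N-z$ are non-negative and have sum at most $\sigma$. This confines $(y,z)$ to a triangle of area $\sigma^2/2$. Thus
$$\mathbf E[v_t(x)g_t(x)]\le\frac1\beta\cdot\frac{\sigma^2}{(1-2\varepsilon)^2\Lambda^2}=1,$$
which is (3).

The quantity $\varphi$ is a Riemann sum, and uniformly in $\omega$,
$$\varphi\longrightarrow\int_0^\sigma e^{-r}\big(1-e^{-(\sigma-r)}\big)\,dr=\Phi(\sigma).$$
Lemmas 1 and 2, with $\zeta=1$, give $\Phi(\sigma)\le\alpha$. Letting $\varepsilon\to0$ proves $s\le\sigma_\alpha$.

For the variant stated after the proposition, use $G_u$ and fix $\zeta\in(\alpha,1)$. Set $v_t=\zeta$ on $(u,\theta]$ and $\sigma=(1-2\varepsilon)s\sqrt{1-\zeta}$. The left side of (3) is then at most $(1-\zeta)+\zeta$. Lemma 2 gives $\zeta\wedge\Phi(\sigma)\le\alpha$, so $\sigma\le\sigma_\alpha$. Let $\varepsilon\to0$ and $\zeta\downarrow\alpha$.

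**Part 2.** It suffices to verify the hypotheses of Lemma 5 with $b=s^2/\Lambda^2$ for every $s<\sigma_\alpha$. Put
$$a=\frac{be^{-s}}N,\qquad \psi=\int_0^sr\,(e^{-r}-e^{-s})\,dr=\Phi(s)-\frac{s^2e^{-s}}2.$$
Choose $\xi\in(0,1)$ such that $\alpha'=\Phi(s)+2\xi<\alpha$.

*The rule $A_u$.* Define
$$\Psi(T)=\sum_{t\le T:\,R_t=1}\Big(\frac{\delta^{T-t}}{R_\delta(T)}-\frac a{p_t}\Big)_+ .$$
This is the share of the current discoveries not covered by their evidence $a/p_t$. Pooling such deficits is related to the closure and donation methods of [13].

Up to time $N^2$, reject every $p_t\le u$. Afterwards, reject $p_t\le u$ exactly when doing so leaves $\Psi(t)\le\psi+2\xi$.

*Property (a).* Let $T\ge2N^2$. If nothing was rejected after time $N^2$, then $V_\delta(T)\le2N\delta^{N^2}$. Otherwise $\Psi(T)\le\psi+2\xi$, because $\Psi$ is constant between rejections.

Apply the identity $w=(w-a/p_t)_++(w\wedge a/p_t)$ to $w=\delta^{T-t}/(R_\delta(T)\vee1)$. In both cases,
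$$\frac{V_\delta(T)}{R_\delta(T)\vee1}\le\psi+2\xi+o(1)+\sum_{t\le T,\ t\in\mathcal H^0}\Big(\delta^{T-t}\wedge\frac a{p_t}\Big).$$
This bound is pathwise and does not involve $u$. By Lemma 4 with $y=1/a$, the last sum has expectation at most $aQ(1/a)/(1-\delta)$. That tends to $s^2e^{-s}/2$ because $\ln(1/a)\sim\Lambda$, which proves (a).

*Property (b).* Let $G$ be $(b,u)$-rich, and put $\nu=NG(u)\ge N^\varepsilon$. Write $p_t=G^{-1}(U_t)$ with independent uniform $U_t$. Then $p_t\le u$ exactly when $U_t\le G(u)$, and in that case richness gives $p_t\le bU_t$.

Consider the rule that rejects every $p_t\le u$. Whenever it has $R_\delta(T)\ge\nu/(1+\xi)$,
$$\Psi(T)\le\frac1\nu\sum_{t\le T}\mathbf 1\{U_t\le G(u)\}\Big((1+\xi)\delta^{T-t}-\frac{e^{-s}G(u)}{U_t}\Big)_+ .$$
The right side is a sum of independent terms in $[0,2/\nu]$. Its mean is at most
$$\xi+\int_0^\infty\!\!\int_0^1\big(e^{-z}-e^{-s}/r\big)_+\,dr\,dz+o(1)=\xi+\psi+o(1),$$
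as the substitution $r=e^{-x}$ shows. For $T\ge N^2$, the variable $R_\delta(T)/\nu$ is also a sum of independent terms in $[0,2/\nu]$, with mean $1+o(1)$.

Bernstein's inequality and a union bound now give $\Psi(T)\le\psi+2\xi$ for all $N^2\le T\le N^3$, except with probability $2N^3e^{-c'\nu}$ for a constant $c'>0$. Outside this event, $A_u$ makes the same decisions as the rule that rejects every $p_t\le u$. This proves (b). ∎

### A.5 Proof of Proposition 4

**Validity.** Put $a=b(1-\delta)$ and $r_t=1+\delta R_\delta(t-1)$. Then $1\le r_t\le1/(1-\delta)$, which gives the minimal threshold.

If $R_t=1$, then $p_t\le ar_t$ and, as observed in [15], $R_\delta(T)\ge\delta^{T-t}r_t$. Therefore
$$\frac{\delta^{T-t}R_t}{R_\delta(T)\vee1}\le R_t\Big(\delta^{T-t}\wedge\frac1{r_t}\Big)\le\mathbf 1\Big\{p_t\le\frac a{1-\delta}\Big\}\Big(\delta^{T-t}\wedge\frac a{p_t}\Big).$$
Lemma 4 gives $\mathrm{FDR}_\delta(T)\le b\,Q(1/(1-\delta))=\alpha$.

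**Power.** With $f=a(1-\delta)$, rule (2) satisfies
$$\alpha_{t+1}=f+\delta\alpha_t+a\delta R_t.$$
Let $\beta=cb$, and choose a constant $\xi>0$ with $(1+\xi)^2c\le\delta$ for large $N$. Put $\kappa=\xi/(a\delta)$. By (5),
$$\mathbf Ee^{-\kappa\alpha_{t+1}}\le e^{-\kappa f}\,\mathbf Ee^{-\kappa\delta\alpha_t-\kappa(1-\delta)Y_t}\le e^{-\kappa f}\,\mathbf Ee^{-\kappa Y_t}.$$
Here $\kappa f$ has order $1/N$ and $\kappa u\ge\xi N^\varepsilon$. Lemma 3 shows that the miss rate tends to zero uniformly. ∎
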